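# The best possible accuracy of closed-form formulas for the maximal inertias of multiple quadratic matrix-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately closed-form formulas can give the global maximal inertias $\mu_\pm$ of
$$\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)M\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)^*+D,\qquad \sum_{i=1}^k(A_iX_iB_i+C_i)M_i(A_iX_iB_i+C_i)^*+D,$$
where $M$, $M_i$ and $D$ are Hermitian. A closed-form formula means a function of finitely many ranks, inertias or similar integer indices of the coefficients that are additive under direct sums. We give an explicit formula $\beta_\pm$ with $\mu_\pm\le\beta_\pm\le\lceil (k+1)\mu_\pm/2\rceil$. It is therefore accurate within the factor $\lfloor k/2\rfloor+1$, and we prove that no closed-form formula achieves a smaller factor. In particular, an exact formula exists only for $k=1$. If an additive error depending on $k$ is allowed, the best factor is $4/3$ for $k=2$ and $k/4+O(\sqrt{k\log k})$ in general.

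## 1 Introduction

We consider the two multiple quadratic matrix-valued functions
$$\phi(X_1,\dots,X_k)=\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)M\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)^*+D,\tag{1.1}$$
$$\psi(X_1,\dots,X_k)=\sum_{i=1}^k(A_iX_iB_i+C_i)M_i(A_iX_iB_i+C_i)^*+D.\tag{1.2}$$
In (1.1), $A_i\in\mathbb C^{n\times p_i}$, $B_i\in\mathbb C^{m_i\times q}$, $C\in\mathbb C^{n\times q}$ and the Hermitian matrices $M$ and $D$ are given, and the $X_i\in\mathbb C^{p_i\times m_i}$ are variable. The function (1.2) is a special case of (1.1), with $M=\operatorname{diag}(M_1,\dots,M_k)$ and $C=[C_1,\dots,C_k]$.

Tian [10, Theorem 4.1] found the extremal ranks and inertias of (1.1) for $k=1$, using formulas of Liu and Tian [4] for a linear Hermitian function. For arbitrary $k$, he characterized when (1.1) is semi-definite everywhere, that is, when a maximal inertia is zero [10, Theorem 6.1(a),(b)]. He left open how to find formulas for several variables [10, Section 6].

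Related exact results need special structure. Formulas for a linear Hermitian function with two variables were obtained under range inclusions in [11, Lemma 3.2]. Bounds for eigenvalues of Hermitian completions and singular values of block triangular completions were given in [1].

We settle Tian's question for the maximal inertias. Theorem 4.1 is a single inequality that contains both his maximal inertia formula and his semi-definiteness criterion. Theorem 4.3 constructs pairs of functions which a given formula cannot tell apart, although their maximal inertias differ by the factor $\lfloor k/2\rfloor+1$. The two bounds on the factor coincide for every $k$. Section 5 shows that a factor of about $k/4$ persists for large inertias, and that the same formula attains it.

The following notation is used:

- $r(A)$ and $\mathscr N(A)$ are the rank and null space of $A$;
- $i_+(H)$ and $i_-(H)$ are the numbers of positive and negative eigenvalues of a Hermitian matrix or form $H$;
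- $H|_{\mathcal E}$ is the restriction of the form $H$ to a subspace $\mathcal E$;
- $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_k$ is the standard basis of $\mathbb C^k$;
- $S$ is a subset of $\{1,\dots,k\}$, and $\bar S$ is its complement in that set;
- $A_S$ is the block row of the $A_i$, $i\in S$, and $B_S$ is the block column of the $B_i$, $i\in S$.

## 2 Problem formulation

Fix $k$. We call $\mathcal D=(A_1,\dots,A_k,B_1,\dots,B_k,C,M,D)$ a *data set*, and the list of sizes of its matrices its *format*. Put
$$\mu_\pm(\mathcal D)=\max_{X_1,\dots,X_k}i_\pm[\phi(X_1,\dots,X_k)].$$
The direct sum $\mathcal D\oplus\mathcal D'$ consists of the block diagonal sums of corresponding matrices. Its variable matrices are unrestricted and need not be block diagonal.

**Definition 2.1.** An *index* is an integer-valued function $\iota$ of data sets that takes finitely many values on each format and satisfies
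$$\iota(\mathcal D\oplus\mathcal D')=\iota(\mathcal D)+\iota(\mathcal D').$$
A *closed-form formula* is a real-valued function of data sets that is, on each format, a function of finitely many indices. The same definitions apply to the coefficients of (1.2).

Consider a matrix expression, conformable in all formats, that is built from the coefficients and from zero and identity matrices. Allow constant linear combinations, products, conjugate transposes, Moore–Penrose inverses and the formation of block matrices. These operations commute with direct sums up to permutations of rows and columns. Hence the rank of the expression is an index. So are its inertias, if it is Hermitian and symmetrically partitioned.

Definition 2.1 thus covers all the rank and inertia formulas in [10], with arbitrary case distinctions. It even allows a different formula for each format. It does not cover expressions that use traces or determinants as scalar coefficients.

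**Problem 2.2.** Find the least $c_k$ for which some closed-form formula $F$ satisfies $\mu_+\le F\le c_k\mu_+$ on all data sets.

**Problem 2.3.** Find the infimum $c_k^\infty$ of the numbers $c$ for which some closed-form formula $F$ and some constant $b$ satisfy $\mu_+\le F\le c\mu_++b$ on all data sets.

Changing the signs of $M$ and $D$ interchanges $i_+$ and $i_-$. The answers for $\mu_-$ are therefore the same, and we give proofs for $\mu_+$ only.

## 3 Preliminary results

Recall that $i_+(H)$ is the largest dimension of a subspace on which $H$ is positive definite.

**Lemma 3.1** ([9]; see [10, Lemma 3.3]). *If $H$ is Hermitian, then*
$$i_\pm\begin{bmatrix}H&G\\G^*&0\end{bmatrix}=r(G)+i_\pm\big(H|_{\mathscr N(G^*)}\big).$$

The next lemma is a version of the classical construction of Kotzig arrays.

**Lemma 3.2.** *For integers $k\ge1$ and $\mu\ge0$, there are permutations $\theta_0,\dots,\theta_k$ of $\{0,\dots,\mu\}$ such that $\sum_{i=0}^k\theta_i(j)\le\lceil(k+1)\mu/2\rceil$ for every $j$.*

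**Proof.** The two permutations $j$ and $\mu-j$ have constant sum $\mu$. Such pairs suffice if $k+1$ is even. Otherwise we also need one group of three permutations. Put $a=\lceil\mu/2\rceil$ and list the triples
$$(l,\ a+l,\ \mu-2l),\quad 0\le l\le\mu-a;\qquad(\mu-a+1+l,\ l,\ \mu-1-2l),\quad 0\le l<a.$$
Each coordinate runs through $0,\dots,\mu$ once, and each sum is at most $\mu+a$. □

Define
$$N_S=\begin{bmatrix}D+CMC^*&CMB_{\bar S}^*&A_S\\B_{\bar S}MC^*&B_{\bar S}MB_{\bar S}^*&0\\A_S^*&0&0\end{bmatrix},\qquad\beta_\pm=\min_S\,i_\pm(N_S),\tag{3.1}$$
where empty blocks are omitted. Write $N=N_\emptyset$ and $\rho(S)=r(A_S)$.

The matrix $N$ acts on vectors $z=(v,w_1,\dots,w_k)$ with $v\in\mathbb C^n$ and $w_i\in\mathbb C^{m_i}$. Direct multiplication gives
$$v^*\phi(X_1,\dots,X_k)v'=z(v)^*Nz(v'),\qquad z(v)=(v,X_1^*A_1^*v,\dots,X_k^*A_k^*v).\tag{3.2}$$
Let $\mathcal E_S=\{z:A_i^*v=0\text{ and }w_i=0\text{ for all }i\in S\}$. By Lemma 3.1,
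$$i_\pm(N_S)=\rho(S)+i_\pm(N|_{\mathcal E_S}).\tag{3.3}$$
Taking $S=\{1,\dots,k\}$ shows that $\beta_\pm\le n$.

For $i\in\{0,1,\dots,k\}\setminus S$, define
$$d_0(S)=\max\{0,\ \beta_+-\rho(S)\},\qquad d_i(S)=\rho(S\cup\{i\})-\rho(S)\quad(i\ge1).$$
Then
$$i_+(N|_{\mathcal E_S})\ge d_0(S),\qquad\dim A_i^*\mathscr N(A_S^*)=d_i(S)\quad(i\ge1).\tag{3.4}$$
All $d_i(S)$ lie in $\{0,\dots,n\}$ and do not increase when $S$ grows.

The next lemma is our tool for constructing the variable matrices. Its independence step is an elementary case of Rado's transversal theorem [8].

**Lemma 3.3.** *Suppose that nonnegative integers $y_S$ satisfy*
$$\sum_{S:\ i\notin S,\ d_i(S)\le t}y_S\le t\qquad(0\le i\le k,\ \ 0\le t\le n).\tag{3.5}$$
*Then $\mu_+\ge\sum_Sy_S$.*

**Proof.** List each set $S$ exactly $y_S$ times, as $S_1,\dots,S_s$. For fixed $i$, arrange the numbers $d_i(S_j)$ with $i\notin S_j$ in nondecreasing order. By (3.5), the $l$th of them is at least $l$.

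Consider tuples $(z_1,\dots,z_s)$ in $\mathcal E=\mathcal E_{S_1}\times\dots\times\mathcal E_{S_s}$, and write $z_j=(v_j,w_{1j},\dots,w_{kj})$.

First go through the sets in the order belonging to $i=0$. At the $l$th step, (3.4) provides an $l$-dimensional subspace of $\mathcal E_{S_j}$ on which $N$ is positive definite. It contains a nonzero vector that is $N$-orthogonal to the $l-1$ vectors already chosen. Hence the tuples with positive definite Gram matrix $[z_j^*Nz_{j'}]$ form a nonempty open subset of $\mathcal E$.

Next fix $i\ge1$ and use the order belonging to $i$. By (3.4), we can successively make the vectors $A_i^*v_j$, for those $j$ with $i\notin S_j$, linearly independent. Some maximal minor of these vectors is therefore a nonzero polynomial on $\mathcal E$. So their independence holds on a dense open subset of $\mathcal E$.

Choose a tuple in the intersection of these $k+1$ open sets. By independence, there are matrices $X_i$ with $X_i^*A_i^*v_j=w_{ij}$ whenever $i\notin S_j$. When $i\in S_j$, both sides are zero. Thus $z_j=z(v_j)$ for all $j$, and (3.2) gives $i_+(\phi)\ge s$. □

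The examples will be assembled from small summands. Fix an integer $\ell\ge1$, and let $Q_1,\dots,Q_m$ be Hermitian forms on $\mathbb C^k$. Given $Y_1,\dots,Y_k\in\mathbb C^{m\times\ell}$ and $v=(v_1,\dots,v_k)\in(\mathbb C^\ell)^k$, let $x_j\in\mathbb C^k$ be the transposed $j$th row of
$$W=[Y_1v_1,\dots,Y_kv_k].\tag{3.6}$$
Let $\nu(Q_1,\dots,Q_m)$ be the maximum, over the $Y_i$, of $i_+$ of the form $v\mapsto\sum_jQ_j(x_j)$.

Define a data set $\mathcal D_0$ with $n=k\ell$ and $q=k$ by
$$A_i=e_i\otimes I_\ell,\quad B_i=e_i^*,\quad C=0,\quad M=-I_k,\quad D=0.$$
For each Hermitian $Q$ of order $k$, fix $\varepsilon>0$ such that $I_k+\varepsilon Q$ is positive definite, and put $T=(I_k+\varepsilon Q)^{1/2}$. Define $\mathcal D(Q)$ by
$$A_i=0\in\mathbb C^{k\times1},\quad B_i=e_i^*,\quad C=-T,\quad M=-I_k,\quad D=\varepsilon Q.$$

**Lemma 3.4.** *The data set $\mathcal D_0\oplus\mathcal D(Q_1)\oplus\dots\oplus\mathcal D(Q_m)$ has $\mu_+=\nu(Q_1,\dots,Q_m)$. Its function has the special form*
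$$D-\sum_{i=1}^k(A_iX_i+C_i)(A_iX_i+C_i)^*,\qquad A_i\ne0.\tag{3.7}$$

**Proof.** In the direct sum, $M=-I$, $\sum_iB_i^*B_i=I$ and $B_iB_j^*=\delta_{ij}I$. This gives (3.7) with $C_i=CB_i^*$.

Let $\xi=(v,u_1,\dots,u_m)$ with $u_j\in\mathbb C^k$. Then $A_i^*\xi=(v_i,0)$. Partition the first $\ell$ columns of $X_i^*$ into a top row $\eta_i$ and a matrix $Y_i\in\mathbb C^{m\times\ell}$. Put $x_0=(\eta_iv_i)_{i=1}^k$, and define $x_1,\dots,x_m$ by (3.6). Since $T_j^2=I_k+\varepsilon_jQ_j$,
$$\begin{aligned}\xi^*\phi\,\xi&=-\|x_0\|^2+\sum_{j=1}^m\big(\|T_ju_j\|^2-\|u_j\|^2-\|x_j-T_ju_j\|^2\big)\\&=-\|x_0\|^2+\sum_{j=1}^m\varepsilon_jQ_j(x_j)-\sum_{j=1}^m\|u_j-T_jx_j\|^2.\end{aligned}$$
Replacing each $u_j$ by $u_j-T_jx_j$ is an invertible linear change of $\xi$, so the last sum does not affect $i_+$. The best choice of each $\eta_i$ is zero. The factors $\varepsilon_j$ can be absorbed in the rows of the $Y_i$. □

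The passage to the coefficients of (3.7) commutes with direct sums. Our lower bounds will therefore hold equally for formulas in the coefficients of (1.2).

## 4 Main results

We first show that (3.1) approximates the maximal inertias for all coefficients.

**Theorem 4.1.** *Let $\phi$ be as given in (1.1), and $\beta_\pm$ as given in (3.1). Then*
$$\mu_\pm\le\beta_\pm\le\Big\lceil\frac{(k+1)\mu_\pm}{2}\Big\rceil.\tag{4.1}$$

**Proof.** Write $\mu=\mu_+$. Choose the $X_i$ and a $\mu$-dimensional subspace $\mathcal V$ on which $\phi$ is positive definite. The subspace $\mathcal V\cap\mathscr N(A_S^*)$ has dimension at least $\mu-\rho(S)$, and $v\mapsto z(v)$ maps it injectively into $\mathcal E_S$. By (3.2) and (3.3), $i_+(N_S)\ge\mu$. This proves the first inequality.

Suppose that $\beta_+>\lceil(k+1)\mu/2\rceil$, and take the permutations in Lemma 3.2. For each $j\in\{0,\dots,\mu\}$, start from $S=\emptyset$. As long as some $i\in\bar S$ has $d_i(S)\le\theta_i(j)$, add that $i$ to $S$. The final set $S_j$ satisfies
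$$\rho(S_j)\le\sum_{i=1}^k\theta_i(j),\qquad d_i(S_j)>\theta_i(j)\quad(i\in\bar S_j).$$
The first relation and the assumption on $\beta_+$ also give $d_0(S_j)>\theta_0(j)$.

Thus, for every $i\in\{0,\dots,k\}$, the conditions $i\notin S_j$ and $d_i(S_j)\le t$ imply $\theta_i(j)<t$. At most $t$ values of $j$ satisfy this. The multiplicities of $S_0,\dots,S_\mu$ therefore obey (3.5), and Lemma 3.3 gives $\mu\ge\mu+1$, a contradiction. □

The two cases in which the bounds in (4.1) coincide are Tian's results.

**Corollary 4.2** ([10]).

(a) *If $k=1$, then $\mu_\pm=\min\{i_\pm(N_\emptyset),\,i_\pm(N_{\{1\}})\}$.*

(b) *If all $A_i\ne0$, then $\phi$ is positive (negative) semi-definite for all $X_1,\dots,X_k$ if and only if $N$ is.*

**Proof.** Part (a) is immediate. For (b), (4.1) shows that $\mu_\pm=0$ if and only if $\beta_\pm=0$. By (3.3), $i_\pm(N_S)>0$ for every $S\neq\emptyset$. □

We next construct the examples. They use polynomial evaluation as in Reed–Solomon codes. The count of zeros of a determinant is a standard device, used for instance for subspace designs in [2].

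**Theorem 4.3.** *Let $2\le h\le k$ and $\ell\ge1$ be integers. There is a format, with $n=k\ell(h+1)$, that has the following property. For every finite list of indices, there are data sets $\mathcal D'$ and $\mathcal D''$ of this format on which all the listed indices agree, while*
$$\mu_+(\mathcal D')\le\frac{(k+1)\ell}{k+2-h},\qquad\mu_+(\mathcal D'')\ge h\ell.\tag{4.2}$$
*Both functions are of the form (3.7).*

**Proof.** Put $t_i=i/k$. Identify $x\in\mathbb C^k$ with the polynomial $x(t)$ of degree less than $k$ whose values at $t_1,\dots,t_k$ are the entries of $x$. Let $\mathcal P_d\subseteq\mathbb C^k$ be the subspace of polynomials of degree at most $d$.

Put $R=k^34^k$ and $m=h\ell$. For $\lambda\in\{2,4,8,\dots\}$ and $L>0$, define the Hermitian forms
$$\begin{aligned}P_\lambda(x)&=R|x(\lambda)|^2-\|x\|^2-L\operatorname{dist}(x,\mathcal P_{h-1})^2,\\Q_\lambda(x)&=R|x(\lambda)|^2-\|x\|^2-L\operatorname{dist}(x,\mathcal P_{h-2})^2.\end{aligned}$$

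*Step 1. For each $\lambda$ there is an $L$ such that the list of $\ell$ copies of $P_\lambda$ followed by $(h-1)\ell$ copies of $Q_\lambda$ has $\nu\le(k+1)\ell/(k+2-h)$.*

Let $s$ be the least integer exceeding this bound, and note that $s>\ell$. Suppose that $\nu\ge s$ for $L=1,2,\dots$.

The form defining $\nu$ depends on $v$ only through the matrix $W$ in (3.6). Hence $v\mapsto W$ is injective on any subspace where the form is positive definite. We obtain $s$-dimensional subspaces $\mathcal U_L\subseteq\mathbb C^{m\times k}$ with two properties:

- the projection of $\mathcal U_L$ onto each column has dimension at most $\ell$;
- the sum of the $m$ forms, applied to the respective rows, is positive definite on $\mathcal U_L$.

Along a subsequence, orthonormal bases of the $\mathcal U_L$ converge to an orthonormal basis $W_1,\dots,W_s$ of a subspace $\mathcal U$. The first property passes to the limit.

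Regard a matrix $W$ as a column $W(t)$ of $m$ polynomials. For unit $W\in\mathcal U_L$, the second property shows that the sum of the squared distances is $O(1/L)$, and that $R\|W(\lambda)\|^2>1$. Therefore every $W\in\mathcal U$ has its first $\ell$ rows in $\mathcal P_{h-1}$ and its other rows in $\mathcal P_{h-2}$, and satisfies $R\|W(\lambda)\|^2\ge\|W\|^2$.

The polynomial matrix $[W_1(t),\dots,W_s(t)]$ thus has rank $s$ at $t=\lambda$ and rank at most $\ell$ at each $t_i$. Choose an $s\times s$ submatrix that is nonsingular at $\lambda$. Its determinant is a nonzero polynomial of degree at most $s(h-2)+\ell$.

For each $i$, a constant invertible column transformation makes $s-\ell$ columns vanish at $t_i$. So the determinant is divisible by $(t-t_i)^{s-\ell}$. Consequently
$$k(s-\ell)\le s(h-2)+\ell,$$
that is, $s(k+2-h)\le(k+1)\ell$. This contradicts the choice of $s$.

From now on, fix such an $L=L(\lambda)$ in the definitions of $P_\lambda$ and $Q_\lambda$.

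*Step 2. Let $\lambda_1,\dots,\lambda_{h-1}\in\{2,4,8,\dots\}$ be distinct. For all sufficiently large $\lambda$, the list of $\ell$ copies of each of $P_\lambda,Q_{\lambda_1},\dots,Q_{\lambda_{h-1}}$ has $\nu\ge h\ell$.*

For $x\in\mathcal P_{h-2}$, Lagrange interpolation gives
$$x(t_i)=\sum_{j=1}^{h-1}x(\lambda_j)\prod_{l\ne j}\frac{t_i-\lambda_l}{\lambda_j-\lambda_l}.$$
Here $|t_i-\lambda_l|\le\lambda_l\le2|\lambda_j-\lambda_l|$. By the Cauchy–Schwarz inequality,
$$\|x\|^2\le k(h-1)4^{h-2}\sum_j|x(\lambda_j)|^2.$$
Put $G=\sum_jQ_{\lambda_j}$. On $\mathcal P_{h-2}$ we have $G(x)=R\sum_j|x(\lambda_j)|^2-(h-1)\|x\|^2$. Since $R>k(h-1)^24^{h-2}$, the form $G$ is positive definite there.

For $x\in\mathcal P_{h-1}$, let $\kappa(x)$ be the coefficient of $t^{h-1}$. The kernel of $\kappa$ is $\mathcal P_{h-2}$. Taking a Schur complement shows that $G+\tau|\kappa|^2$ is positive definite on $\mathcal P_{h-1}$ for some $\tau>0$.

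The distance term of $P_\lambda$ vanishes on $\mathcal P_{h-1}$. Hence $R^{-1}\lambda^{-2(h-1)}P_\lambda\to|\kappa|^2$ on this space as $\lambda\to\infty$. For large $\lambda$, the form $G+\alpha P_\lambda$ with $\alpha=\tau R^{-1}\lambda^{-2(h-1)}$ is thus positive definite on the $h$-dimensional space $\mathcal P_{h-1}$.

Take every $Y_i$ to be the block column with blocks $\sqrt\alpha\,I_\ell,I_\ell,\dots,I_\ell$. The resulting form is the direct sum of $\ell$ copies of $G+\alpha P_\lambda$, so $\nu\ge h\ell$.

*Step 3. Choice of the two data sets.*

All the data sets $\mathcal D(Q_\lambda)$ have the same format. Hence there is an infinite set $\Lambda\subseteq\{2,4,8,\dots\}$ on which every listed index of $\mathcal D(Q_\lambda)$ is constant. Choose distinct $\lambda_1,\dots,\lambda_{h-1}\in\Lambda$, and then choose $\lambda\in\Lambda$ large enough for Step 2. Put
$$\begin{aligned}\mathcal D'&=\mathcal D_0\oplus\mathcal D(P_\lambda)^{\oplus\ell}\oplus\mathcal D(Q_\lambda)^{\oplus(h-1)\ell},\\\mathcal D''&=\mathcal D_0\oplus\mathcal D(P_\lambda)^{\oplus\ell}\oplus\mathcal D(Q_{\lambda_1})^{\oplus\ell}\oplus\dots\oplus\mathcal D(Q_{\lambda_{h-1}})^{\oplus\ell}.\end{aligned}$$
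Their common format depends only on $k$, $h$ and $\ell$. The listed indices agree by additivity. Lemma 3.4 and Steps 1 and 2 give (4.2). □

This solves Problem 2.2.

**Corollary 4.4.** *For each of the functions (1.1) and (1.2), and every $k\ge1$,*
$$c_k=\lfloor k/2\rfloor+1,$$
*and $\beta_+$ attains this factor. In particular, for $k\ge2$ no closed-form formula in the sense of Definition 2.1 equals $\mu_+$, even on the functions (3.7).*

**Proof.** Put $h=\lfloor k/2\rfloor+1=\lceil(k+1)/2\rceil$. Theorem 4.1 gives $\mu_+\le\beta_+\le h\mu_+$. The lower bound is trivial for $k=1$.

Let $k\ge2$, and suppose that $\mu_+\le F\le c\mu_+$. Apply Theorem 4.3 with $\ell=1$ to the indices that $F$ uses on the format in that theorem. Since $2(k+2-h)>k+1$, we have $\mu_+(\mathcal D')\le1$. Therefore
$$h\le\mu_+(\mathcal D'')\le F(\mathcal D'')=F(\mathcal D')\le c.\qquad\square$$

## 5 The best factor for large inertias

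The examples in Corollary 4.4 have small maximal inertias, so a bounded additive error could absorb them. Taking $\ell$ large rules this out.

**Theorem 5.1.** *Let $k\ge2$ be fixed. If a closed-form formula satisfies $\mu_+\le F\le c\mu_++o(n)$ uniformly over all data sets, then*
$$c\ge\frac{\lfloor(k+2)^2/4\rfloor}{k+1}.\tag{5.1}$$

**Proof.** Theorem 4.3 gives $h\ell\le c(k+1)\ell/(k+2-h)+o(\ell)$. Let $\ell\to\infty$ with $h=\lfloor k/2\rfloor+1$. □

For two variables, $\beta_+$ attains this bound.

**Theorem 5.2.** *If $k=2$, then $3\beta_\pm\le4\mu_\pm+2$. Consequently $c_2^\infty=4/3$.*

**Proof.** Put $\rho'(S)=\min\{\rho(S),\beta_+\}$, $g=\rho'(\{1,2\})$ and $a_i=g-\rho'(\{i\})$. Number the variables so that $a_1\ge a_2\ge0$. Subadditivity of rank gives $a_1+a_2\le g\le\beta_+$. Also,
$$d_0(\{1,2\})=\beta_+-g,\quad d_0(\{i\})=\beta_+-g+a_i,\quad d_0(\emptyset)=\beta_+,$$
$$d_1(\{2\})\ge a_2,\quad d_2(\{1\})\ge a_1,\quad d_i(\emptyset)\ge g-a_i\quad(i=1,2).$$
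With $e=\lfloor a_2/2\rfloor$, take the nonnegative integers
$$y_{\{1,2\}}=\beta_+-g,\quad y_{\{2\}}=e,\quad y_{\{1\}}=a_1-a_2+e,\quad y_\emptyset=g-a_1-e.$$
For each $i\in\{0,1,2\}$, go through the sets omitting $i$ in the order just displayed. The partial sum ending at $y_S$ is at most $d_i(S)$, which implies (3.5). By Lemma 3.3 and $a_2\le\beta_+/2$,
$$\mu_+\ge\beta_+-\lceil a_2/2\rceil\ge\tfrac34\beta_+-\tfrac12.$$
The matching lower bound is (5.1). □

For general $k$, the formula $\beta_+$ attains (5.1) to leading order. The proof borrows three ideas from mechanism design: the elimination procedure of Moulin and Shenker [6], Myerson's payment identity [7], and its use for public goods by Mailath and Postlewaite [5]. We prove what is needed directly.

**Theorem 5.3.** *Put $K=k+1$ and $\gamma=K/4+\sqrt{(K\ln K)/2}$. Then*
$$\beta_\pm\le\frac{k+1}{k}\,\gamma\,(\mu_\pm+2^k).\tag{5.2}$$
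*Consequently $c_k^\infty=k/4+O(\sqrt{k\log k})$ as $k\to\infty$.*

**Proof.** In this proof $i$ ranges over $\{0,\dots,k\}$, so the condition $i\notin S$ always admits $i=0$.

Let $\omega$ be the maximum of $\sum_Sy_S$ over real $y_S\ge0$ satisfying (3.5). The constraint with $i=0$ and $t=n$ shows that it is finite. Rounding down and applying Lemma 3.3 gives $\omega\le\mu_++2^k$.

Let $b_{it}\ge0$ be an optimal solution of the dual linear program, and put $f_i(d)=\sum_{t=d}^nb_{it}$. The $f_i$ are nonnegative and nonincreasing, and duality gives
$$\sum_i\sum_{d=1}^nf_i(d)=\omega,\qquad\sum_{i\notin S}f_i(d_i(S))\ge1\quad\text{for all }S.\tag{5.3}$$
Put $\pi_i(S)=\gamma f_i(d_i(S))$. This number does not decrease when $S$ grows.

Let $u_0,\dots,u_k$ be independent and uniform on $[0,1]$. Call $S$ *stable* if $u_i>\pi_i(S)$ for all $i\notin S$. By monotonicity, an intersection of stable sets is stable. Let $\Omega$ be the event that a stable set exists, and on $\Omega$ let $S_*$ be the smallest one.

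*Step 1. We have $(1-\mathbb P(\Omega))\beta_+\le\gamma\omega$.*

Let $H_i$ be the number of $d\in\{1,\dots,n\}$ with $u_i\le\gamma f_i(d)$. Then $\mathbb E\sum_iH_i\le\gamma\omega$. Moreover, $u_i\le\pi_i(S)$ implies $d_i(S)\le H_i$.

Suppose that no set is stable. Start from $S=\emptyset$, and repeatedly choose $i\notin S$ with $u_i\le\pi_i(S)$. Add it to $S$ if $i\ge1$, and stop if $i=0$. Each addition raises $\rho(S)$ by at most $H_i$. At the end,
$$\beta_+\le\rho(S)+d_0(S)\le\sum_iH_i.$$
Taking expectations proves the claim.

*Step 2. We have $\mathbb P(\Omega)\le1/K$.*

Let $\Omega_i$ be the event that $\Omega$ occurs and $i\notin S_*$. Fix all $u_l$ with $l\ne i$. Consider the sets $S$ that omit $i$ and satisfy $u_l>\pi_l(S)$ for every $l\notin S\cup\{i\}$. This family is closed under intersection. If it is empty, $\Omega_i$ cannot occur.

Otherwise let $S'$ be its smallest member and put $a=\pi_i(S')$. If $u_i>a$, then $S'$ is stable, and minimality gives $S_*=S'$. If $u_i\le a$, no stable set omits $i$, because such a set would contain $S'$. Thus $\Omega_i$ occurs exactly when $u_i>a$, and then $\pi_i(S_*)=a$.

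Since $a(1-a)=\int_a^1(2u-1)\,du$ for $0\le a\le1$, it follows that
$$\mathbb E\big[1_{\Omega_i}\pi_i(S_*)\big]=\mathbb E\big[1_{\Omega_i}(2u_i-1)\big].$$
Summing over $i$ and using (5.3), we obtain
$$\gamma\,\mathbb P(\Omega)\le\mathbb E[1_\Omega Z],\qquad Z=\sum_i\max\{0,\,2u_i-1\}.$$

The $K$ summands of $Z$ are independent, lie in $[0,1]$, and have mean $1/4$. Hoeffding's lemma [3] states that $\mathbb E\,e^{\tau(\zeta-\mathbb E\zeta)}\le e^{\tau^2/8}$ for any random variable $\zeta$ in $[0,1]$. If $\mathbb P(\Omega)>0$, Jensen's inequality conditional on $\Omega$ therefore gives, for $\tau>0$,
$$\mathbb P(\Omega)\,e^{\tau(\gamma-K/4)}\le\mathbb E\,e^{\tau(Z-K/4)}\le e^{K\tau^2/8}.$$
With $\tau=4(\gamma-K/4)/K$, this becomes $\mathbb P(\Omega)\le e^{-2(\gamma-K/4)^2/K}=1/K$.

Steps 1 and 2 prove (5.2). The last assertion follows from (5.1), (5.2) and $\mu_+\le\beta_+$. □

## 6 Concluding remarks

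Tian's maximal inertia formula extends to $k$ variable matrices with a loss of exactly the factor $\lfloor k/2\rfloor+1$. No other formula in the sense of Definition 2.1 loses less, even for the concave functions (3.7). The following problems are not settled here.

(i) Determine $c_k^\infty$ exactly for $k\ge3$. We know that it equals the right-hand side of (5.1) for $k\le2$, and to leading order for large $k$.

(ii) Determine the best factor attainable by polynomial-time algorithms. Theorem 4.3 needs no complexity assumption, but it concerns formulas rather than general algorithms.
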